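# Attainable information gain from geometry-dependent measurement uncertainty in long-range bistatic radar tracking and application to receiver placement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The improved posterior Cramér–Rao lower bound (IPCRLB) of Shi et al. credits a radar with extra information because its detection probability and error covariance vary with target position. We determine how much of this information a tracker can use. We take their measurement model, with fixed platforms and a nearly constant velocity target that starts at rest at a known point off the baseline. The distance scale $\rho$ grows at fixed signal-to-noise ratio (SNR). We find the leading term of the optimal mean square error after order $\rho^{1/2}$ scans. It is a lower bound in any target-independent clutter, and it is attained in Poisson clutter of density $O(\rho^{-1/2-\delta})$.

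We compare this error with the IPCRLB evaluated at the nominal state, in steady state and without clutter. With angle measurements, the optimal error is at most $3^{3/4}$ times the IPCRLB, and this constant is sharp over process noise covariances. Without them, the ratio is unbounded. For isotropic process noise, a tracker can also beat the IPCRLB, by a sharp factor of order $\ln^{3/2}(1/P_{FA})$. For isotropic noise, high SNR and no angle measurement, the geometry dependence of the covariance *increases* the optimal error.

**Index Terms**—Bistatic radar, target measurement uncertainty, information gain factor, minimum mean square error.

## I. Introduction

A tracking bound is most useful when some tracker comes close to it. The standard bound is the posterior Cramér–Rao lower bound (PCRLB) [1], which [2], [3] adapt to missed detections and clutter. Shi et al. [4] observed that target measurement uncertainty (TMU) depends on the target-to-radar geometry, and that this dependence is informative. Their IPCRLB adds an information gain factor (IGF) for the state dependence of both the detection probability and the error covariance. It extends the exact Fisher information matrix (EFIM) discussed in [4], which treats only the former. However, the IGF is computed one scan at a time, with the target state given. A tracker must instead separate measurement noise from random motion. General results on information loss [5] and on tighter Bayesian bounds [6] do not say how much of the gain survives.

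Several relevant ideas come from statistics and filtering. Nuisance parameters can destroy information about a variance [7]. Variance information in Gaussian series and noisy diffusions is computed in [8], [9]. Quadratic variation can reveal an unobserved state coordinate [10], as can state-dependent observation noise [11]. Slowly varying variances can be tracked through their scores [12]. We use these ideas, but to our knowledge none of these works gives the optimal error for the model of [4].

We study long ranges, where position along the iso-range ellipse is weakly observed and the IGF affects the error at leading order. There are three contributions.

- We find the exact asymptotic minimum mean square error (MMSE) for fixed platforms in light clutter. The same expression bounds every tracker in any target-independent clutter.
- We identify the attainable IGF and give sharp clutter-free comparisons with the nominal-state IPCRLB in both directions. For isotropic process noise, the bistatic geometry moves the projected process noise and the measurement noise in opposite directions. Their cancellation can make the range–Doppler gain negative.
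- For isotropic process noise with angle measurements, we determine up to a constant factor the worst-case cost of choosing a receiver site by this IPCRLB.

Section II gives the model, Section III derives the MMSE and the attainable IGF, and Section IV treats receiver placement. Section V discusses three cases and Section VI concludes.

## II. Geometry-dependent uncertainty at long range

### A. Bistatic radar model

The scan period is one. The transmitter and receiver are fixed at $\rho a_T,\rho a_R\in\mathbb R^2$. For a target at $p$, put $y=p/\rho$ and

$$D(y)=|y-a_T|+|y-a_R|.$$

Let $\theta(y)$ be the direction of arrival (DOA), on a branch that is smooth near $0$. At the origin, the scaled ranges are $r_T=|a_T|>0$ and $r_R=|a_R|>0$, and the bistatic angle is $\beta<\pi$.

**Assumption 1:** The target starts from $p_0=v_0=0$ and obeys

$$p_k=p_{k-1}+v_{k-1}+\xi_k^p,\qquad v_k=v_{k-1}+\xi_k^v.$$

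The vectors $\xi_k=(\xi^p_k,\xi^v_k)$ are independent $\mathcal N(0,Q\otimes\Xi)$, where $\Xi$ is a positive definite $2\times2$ matrix. The matrix $Q$ and the transition matrix of one axis are

$$Q=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\qquad F=\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$

**Assumption 2:** Scans are independent given the trajectory. With probability $P_d(y_k)$, scan $k$ contains the target measurement

$$z_k\sim\mathcal N\!\left(\begin{bmatrix}\rho D(y_k)\\ \nabla D(y_k)^Tv_k\\ \theta(y_k)\end{bmatrix},\ \frac{\operatorname{diag}(\sigma_d^2,\sigma_v^2,\sigma_\theta^2)}{\Psi(y_k)}\right).\tag{1}$$

Near $0$, the functions $\Psi>0$ and $P_d\in(0,1)$ are smooth. We write $n=3$ for (1), and $n=2$ when the DOA is omitted. Clutter is independent of the target and its measurements. The tracker knows all model parameters.

The model of [4] is the case

$$\Psi(y)=\frac{\vartheta^4}{|y-a_T|^2|y-a_R|^2},\qquad P_d=P_{FA}^{1/(1+\Psi)}.\tag{2}$$

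We let $\rho\to\infty$ with all the parameters above fixed. Thus the range errors and the motion per scan become small compared with the distances.

### B. Two variances along the iso-range ellipse

Let $e(y)$ be a unit tangent to the level set of $D$, smooth near $0$ and chosen arbitrarily where undefined. Functions without an argument are evaluated at $0$. A prime denotes the derivative at $0$ in direction $e$. Define

$$c^2(y)=\nabla D(y)^T\Xi\nabla D(y),\qquad q=\frac1{e^T\Xi^{-1}e},\qquad \alpha=(\ln c^2)',\qquad g=(\ln\Psi)'.$$

Moving along the ellipse changes the process variance seen in range at relative rate $\alpha$. It changes the measurement variance at relative rate $-g$.

Since $\nabla D$ bisects the bistatic angle, under (2) we have

$$g^2=4\sin^2\frac\beta2\left(\frac1{r_T}-\frac1{r_R}\right)^2,\qquad \theta'^2=\frac{\cos^2(\beta/2)}{r_R^2}.\tag{3}$$

The law of cosines gives

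$$|\nabla D(y)|^2\,|y-a_T|\,|y-a_R|=D(y)^2-|a_T-a_R|^2.$$

Hence $\Psi\propto|\nabla D|^4$ on each ellipse. For isotropic process noise, $\Xi=qI_2$, this yields

$$\alpha=g/2.\tag{4}$$

**Remark 1:** By (4), wherever on the ellipse the measurements become more accurate, the target appears to maneuver more. Both effects enter the same residuals.

To quantify their interaction, consider $B$ scans of the linear model $\zeta_k=F\zeta_{k-1}+\nu_k$, with $\zeta_0=0$ and independent $\nu_k\sim\mathcal N(0,c^2Q)$. Each $\zeta_k$ is observed independently with probability $P_d$, in Gaussian noise of covariance $R=\operatorname{diag}(\sigma_d^2,\sigma_v^2)/\Psi$.

Given the detection times, let $S$ and $\bar R$ be the covariances of the stacked detected states and of their noises. The eigenvalues $f_i\in(0,1)$ of $S(S+\bar R)^{-1}$ are the fractions of variance due to motion. For a polynomial $\phi$ of degree at most two, define

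$$\langle\phi(f)\rangle=\lim_{B\to\infty}\frac1{2BP_d}\,\mathrm E\sum_i\phi(f_i).\tag{5}$$

In particular, $\langle1\rangle=1$.

**Lemma 1:** The limit (5) exists. For real $\alpha,g$ and $\phi(f)=(\alpha f-g(1-f))^2$,

$$\Big|P_d\langle\phi\rangle-\frac1{2B}\mathrm E\sum_i\phi(f_i)\Big|\le\frac{4\max(\alpha^2,g^2)}B.\tag{6}$$

Moreover, $\langle1-f\rangle>0$, $\langle f\rangle\to0$ as $c\to0$, and

$$f_i\ge\frac1{1+\chi},\qquad \chi=\frac{\max(48\sigma_d^2,16\sigma_v^2)}{c^2\Psi}.\tag{7}$$

The proof is in Appendix A.

## III. Optimal error and attainable information gain

### A. Derivation of the MMSE

Define the information rate

$$I^*=(n-2)P_d\left(\frac{\Psi\theta'^2}{\sigma_\theta^2}+\frac{g^2}2\right)+\frac{P_d'^2}{P_d(1-P_d)}+P_d\big\langle(\alpha f-g(1-f))^2\big\rangle.\tag{8}$$

Let $\mathcal P(t,I)=P_{11}(t)$, where $P(0)=0$ and

$$\dot P_{11}=2P_{12}-IP_{11}^2,\qquad \dot P_{12}=P_{22}-IP_{11}P_{12},\qquad \dot P_{22}=q-IP_{12}^2.\tag{9}$$

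This is the Kalman–Bucy error for integrated Brownian motion. For $I>0$, its steady state is

$$\mathcal P(\infty,I)=\sqrt2\,q^{1/4}I^{-3/4}.\tag{10}$$

**Theorem 1:** Under Assumptions 1 and 2, fix $t>0$ and put $K=\lfloor t\sqrt\rho\rfloor$. Let $M_\rho(t)$ be the minimum of $\mathrm E|\hat p-p_K|^2$ over all estimators based on $K$ scans. Then

$$\liminf_{\rho\to\infty}\rho^{-3/2}M_\rho(t)\ge\mathcal P(t,I^*).\tag{11}$$

If the clutter is Poisson with density $O(\rho^{-1/2-\delta})$ for some $\delta>0$, then

$$\lim_{\rho\to\infty}\rho^{-3/2}M_\rho(t)=\mathcal P(t,I^*).\tag{12}$$

The condition for (12) allows any fixed mean number of false measurements spread uniformly over a measurement volume of order $\rho$ or larger.

*Proof:* Write $N=\sqrt\rho$. Fix integers $m$ and $B$. We divide time into $m$ equal *blocks*, each made of *segments* of $B$ scans. Rounding $K$ to a multiple of $mB$ changes $p_K$ by $O(N^{1/2})$ in $L^2$, which is negligible on the scale $N^{3/2}$. We round up for (11) and down for (12). Limits are taken in the order $N$, $m$, $B$.

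We use two stability facts.

- Changing an estimand by $\epsilon$ in $L^2$ changes its root MMSE by at most $\epsilon$.
- If the estimands have bounded fourth moments, changing the joint law of estimand and data by $\epsilon$ in total variation changes the root MMSE by $O(\epsilon^{1/4})$.

The first is the triangle inequality. For the second, clip the estimand to $[-A,A]$, at cost $O(1/A)$. The clipped MMSEs differ by at most $4A^2\epsilon$. Now take $A=\epsilon^{-1/4}$.

**Step 1: freezing the geometry in each block.** Put

$$\zeta_k=\big(\rho D(y_k)-\rho D(0),\ \nabla D(y_k)^Tv_k\big),\qquad \nu_k=\zeta_k-F\zeta_{k-1}.$$

For $a\in\mathbb R^2$, write $\xi_k[a]=(a^T\xi_k^p,a^T\xi_k^v)$. Define

$$l(y)=\frac{\Xi^{-1}e(y)}{\sqrt{e(y)^T\Xi^{-1}e(y)}},\qquad \eta_k=\xi_k[l(y_{k-1})].$$

The $\eta_k$ are independent $\mathcal N(0,Q)$. Given the past, $\eta_k$ is independent of $\xi_k[\nabla D(y_{k-1})]$, because $\nabla D(y)^T\Xi\,l(y)=0$. With $e_\perp=\Xi\nabla D/c^2$, every position decomposes as

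$$p=(\nabla D^Tp)\,e_\perp+\sqrt q\,(l^Tp)\,e.\tag{13}$$

Let $b_k$ be the detection indicator, $w_k$ the range–Doppler noise, and $\hat\theta_k$ the measured DOA. The last two are drawn even at a miss, and $\hat\theta_k$ is omitted if $n=2$. The target measurements are functions of the vectors

$$U_k=(\nu_k,\eta_k,b_k,w_k,\hat\theta_k).$$

Let $\mu_y$ be the product law with factors

$$\mathcal N(0,c^2(y)Q),\quad \mathcal N(0,Q),\quad \mathrm{Bern}(P_d(y)),\quad \mathcal N\Big(0,\frac{\operatorname{diag}(\sigma_d^2,\sigma_v^2)}{\Psi(y)}\Big),\quad \mathcal N\Big(\theta(y),\frac{\sigma_\theta^2}{\Psi(y)}\Big).$$

To define $\mu_y$ for all $y$, first apply to $y$ a smooth Lipschitz map into a small ball that is the identity near $0$. The laws $\mu_y$ form a smooth subfamily of an exponential family. Therefore every statistic has a smooth likelihood, whose score is the conditional expectation of the complete score.

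Let $k_j=jK/m$. With $[\cdot]_1$ denoting the first coordinate, set

$$s_j=\sqrt q\,N^{-3/2}\Big[\sum_{i\le k_j}F^{k_j-i}\eta_i\Big]_1.$$

Let $d_j$ be the point of $\{i/m:i\in\mathbb Z,\ |i|\le m^2\}$ nearest to $N^{-3/2}[\zeta_{k_j}]_1$, and put $h_j=d_je_\perp+s_je$.

The *block model* is defined as follows. Given the past at $k_j$, the vectors $U_k$ with $k_j<k\le k_{j+1}$ are independent with law $\mu_{h_j/\sqrt N}$. In both models, $(s_j)$ has the law of integrated Brownian motion of intensity $q$, sampled at the times $k_j/N$.

**Lemma 2:** In the true model, as $N\to\infty$,

$$s_j-\sqrt q\,N^{-3/2}l^Tp_{k_j}\to0\ \text{ in }L^2,\qquad N^{-3/2}\max_{k\le K}\big|[\zeta_k]_1-\nabla D^Tp_k\big|\to0\ \text{ in probability}.$$

The laws of $(U_1,\dots,U_K)$ in the two models differ in total variation by at most $C/m+o(1)$, with $C$ independent of $m$.

The proof is in Appendix B. Suppose the data determine $[\zeta_K]_1$ up to $o_P(N^{3/2})$. By (13) and stability, the normalized position MMSE then equals the MMSE of $s_m$ up to $o(1)$. The latter can be computed in the block model, with an error that vanishes as $m\to\infty$.

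Let $\mathcal P_m(I)$ be the Kalman error variance of this integrated Brownian motion at time $t$, given observations at the times $jt/m$, $j<m$, each of precision $tI/m$. Its covariance recursion is a consistent one-step discretization of (9). Hence $\mathcal P_m(I)\to\mathcal P(t,I)$.

**Step 2: lower bound.** Write $\tilde z_k=\zeta_k+w_k$. For a segment starting after scan $a$, let $Y^+$ consist of:

- the detection indicators and the detected DOAs;
- the vectors $\tilde z_k-F^{k-a}\zeta_a$ at the detection times;
- the end state $\zeta_{a+B}-F^B\zeta_a$.

This is a function of the segment's $U_k$ that does not involve the $\eta_k$. The sequence of all $Y^+$ determines the target measurements, the $d_j$ and $\zeta_K$. Revealing it can only reduce the MMSE, and makes the clutter irrelevant.

Let $I_B^+(y)$ be the Fisher information of $Y^+$ under $\mu_y^{\otimes B}$ in the fixed direction $e$. It is bounded. It equals the second moment of the complete score minus the MMSE of that score given $Y^+$, so the stability facts make it continuous at $0$. Appendix A shows that $I_B^+(0)/B\to I^*$.

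In the block model, regard $s=(s_1,\dots,s_m)$ as the parameter. Each $d_j$ is a function of earlier data, so scores from different blocks are orthogonal martingale differences. The averaged Fisher matrix $J$ is therefore diagonal, with $J_{mm}=0$ and

$$J_{jj}=\frac K{mBN}\,\mathrm E\,I_B^+(h_j/\sqrt N)\longrightarrow\frac tm\,\frac{I_B^+(0)}B,\qquad j<m.$$

For a smooth likelihood and a nonsingular Gaussian prior of covariance $\Sigma$, the van Trees inequality [13] bounds the error matrix of every estimator below by $(\Sigma^{-1}+J)^{-1}$. Its last diagonal entry tends to $\mathcal P_m(I_B^+(0)/B)$. Letting $m$ and then $B$ grow proves (11).

**Step 3: a matching estimator.** Let $Y^-$ consist of a segment's detection indicators, its detected DOAs, and the differences

$$\tilde z_{k'}-F^{k'-k}\tilde z_k$$

between consecutive detections $k<k'$ in that segment. This is also a function of the segment's $U_k$, and it can be computed from the target measurements.

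Let $\psi(Y^-)$ be its score at $0$ in direction $e$, and put $I_B^-=\mathrm E_0\psi^2$. Appendix A shows that $I_B^-/B\to I^*$. For some constant $a_B$,

$$\mathrm E_{de_\perp+se}\,\psi=I_B^-s+a_Bd+o(|s|+|d|).$$

Also, $\operatorname{Var}_y\psi\to I_B^-$ as $y\to0$, and $\mathrm E_y\psi^4$ is bounded near $0$. Indeed, $\psi$ has all moments at $0$, and the likelihood ratios are smooth in $L^2$ there.

Put $\iota=tI_B^-/(mB)$ and

$$T_j=N^{-1/2}\sum_{\text{segments in }(k_j,k_{j+1}]}\psi(Y^-)-\frac{t\,a_B}{mB}\,d_j.$$

In the block model, condition on all the $\eta_k$ and on the preceding blocks. By Lyapunov's theorem, $T_j-\iota s_j$ converges in law to $\mathcal N(0,\iota)$, uniformly for bounded $h_j$. By induction on $j$, the pair $(s,T)$ converges to the linear Gaussian model that defines $\mathcal P_m(I_B^-/B)$.

Apply that model's Kalman estimator to $T$, clipped to $[-A,A]$. Its risk converges because $s_m$ has bounded fourth moment. Letting $A$ grow gives

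$$\limsup_{N\to\infty}\operatorname{mmse}\big(s_m\mid (Y^-),(d_j)\big)\le\mathcal P_m(I_B^-/B)\tag{14}$$

in the block model.

**Step 4: computing the statistics in clutter.** Return to the true model and put $L=\lceil\ln^2N\rceil$. With probability tending to one, there is no run of $L$ misses, and all $|\nu_k|,|w_k|,|\hat\theta_k|$ are at most $L$. This follows from union bounds and the estimates in Appendix B.

Each target measurement then lies in a cube of side $O(L^3)$ around the extrapolation of the previous one, or of the initial state. These $K$ cubes are independent of the clutter. The probability that any contains a false measurement is $O(N\cdot N^{-1-2\delta}L^9)=o(1)$. Successive gating therefore recovers every $Y^-$ with probability tending to one.

The most recent detected range estimates $[\zeta_k]_1$ up to $o_P(N^{3/2})$. For $j\ge1$, the variable $N^{-3/2}[\zeta_{k_j}]_1$ has a continuous limit law. Hence rounding recovers every $d_j$ with probability tending to one. Stability transfers (14) to the tracker. Letting $m$ and then $B$ grow proves (12). ∎

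### B. The attainable information gain factor

For the rest of the paper, assume (2), $g\ne0$ and no clutter. Only the one-measurement term of [4, Eq. (22)] then remains. Without gate truncation, it equals

$$J^Z=P_d\Big(H^TR_z^{-1}H+\frac n2\nabla_x\ln\Psi\,\nabla_x\ln\Psi^T\Big),\tag{15}$$

where $x=(p,v)$, and $H$ and $R_z$ are the Jacobian and covariance in (1). We evaluate (15) at the nominal state $x=0$.

**Remark 2:** Averaging (15) exactly over the Gaussian state distribution gives the trivial position bound zero. Near the receiver, $\Psi$ has a nonintegrable inverse-square singularity, and the directions of $\nabla D$ span the plane.

Put $\tau=\ln(1/P_{FA})$ and

$$I_\theta=(n-2)\frac{P_d\Psi\theta'^2}{\sigma_\theta^2},\qquad \kappa=\frac{\tau^2\Psi^2}{(1+\Psi)^4(1-P_d)}.$$

The rate along the ellipse given by (15), and the true rate (8), are

$$I_{IP}=I_\theta+P_dg^2\,\frac n2,\qquad I^*=I_\theta+P_dg^2\gamma^*,$$

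where

$$\boxed{\ \gamma^*=\kappa+\frac{n-2}2+\Big\langle\big(1-(1+\alpha/g)f\big)^2\Big\rangle.\ }\tag{16}$$

Thus $\gamma^*$ replaces the normalized IGF $n/2$. Its first term is the information in the number of detections, which [4] loses by conditioning on that number. The second comes from the DOA variance. The third comes from the range–Doppler residuals, and the IPCRLB sets it to one.

The position trace of the IPCRLB is $\rho^{3/2}(\mathcal P(t,I_{IP})+o(1))$. To see this, use the coordinates (13), in which the two axes move independently. Range and Doppler give a fixed positive definite information matrix on the first axis. The rest of (15) is $\rho^{-2}$ times a fixed quadratic form in position, with tangential entry $I_{IP}$.

For any $\epsilon\in(0,1)$ and large $\rho$, the matrix $J^Z$ therefore lies between two decoupled matrices with tangential information $(1\pm\epsilon)I_{IP}/\rho^2$. Their first-axis errors are bounded, and their rescaled second-axis recursions converge to (9). Monotonicity of the Riccati recursion proves the claim.

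By (10) and (12), the steady-state ratio is

$$\Gamma:=\lim_{t\to\infty}\lim_{\rho\to\infty}\frac{\text{position MMSE}}{\text{position IPCRLB}}=\Big(\frac{I_{IP}}{I^*}\Big)^{3/4}.$$

**Theorem 2:** Under these conditions, the following hold.

1. If $n=2$, every geometry admits a matrix $\Xi$ for which $\Gamma\sim(\Psi/\tau)^{3/4}$ as $\Psi\to\infty$.
2. If $n=3$, then $\Gamma<3^{3/4}$. No smaller constant holds for all geometries, SNRs and matrices $\Xi$.
3. If $\Xi=qI_2$, then $\Gamma>(1+2\kappa/n)^{-3/4}$. For each $\Psi$ and $P_{FA}$, this is the infimum over geometries and $q$. Its minimum over $\Psi$ is asymptotic to $(\tau^2/(8n))^{-3/4}$ as $P_{FA}\to0$.
4. Let $\Xi=qI_2$, $n=2$ and $\chi<1$. The limiting steady-state MMSE is strictly larger than for a radar with the same function $P_d(y)$ whose covariance is frozen at its value at the origin.

*Proof:* 1) We have $(c^2)'=2\nabla D^T\Xi\,\nabla^2D\,e$. The vectors $\nabla D$ and $\nabla^2D\,e$ are linearly independent, because $e^T\nabla D=0$ while

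$$e^T\nabla^2D\,e=\cos^2(\beta/2)\,(1/r_T+1/r_R)>0.$$

Choose a positive definite $\Xi$ that makes them orthogonal, scaled so that $c=1$. Then $\alpha=0$. By (7), the last term of (16) is at most $\chi^2=O(\Psi^{-2})$. Since $\kappa\sim\tau/\Psi$, the claim follows.

2) Here $\gamma^*>1/2$, so $I_{IP}<3I^*$. With $\Xi$ chosen as above, $\gamma^*\to1/2$ as $\Psi\to\infty$, uniformly in the geometry. At fixed $\Psi$ and $\beta$, (3) gives $I_\theta/g^2\to0$ as $r_R/r_T\to\infty$. This proves sharpness.

3) By (4), the last term of (16) is $\langle(1-3f/2)^2\rangle$. It is at most $1-3\langle f\rangle/4$, which is less than one by (7). By Lemma 1 it tends to one as $q\to0$. Making $I_\theta/g^2$ small as before gives the infimum. Finally, evaluation at $\Psi=1$ and the inequality $(1-\exp(-u))^{-1}\le1+1/u$ give

$$\frac{\tau^2}{16}<\kappa\big|_{\Psi=1}\le\sup_\Psi\kappa\le\frac{\tau^2}{16}+\frac\tau4.\tag{17}$$

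4) Theorem 1 applies to the frozen-covariance radar. Its rate $I^{\rm fr}$ is (8) with $g$ replaced by zero and with $\alpha$ and $P_d'$ unchanged. By (4) and Lemma 1,

$$I^*-I^{\rm fr}=P_dg^2\langle(1-f)(1-2f)\rangle\le-P_dg^2\,\frac{1-\chi}{1+\chi}\,\langle1-f\rangle<0.\tag{18}$$

Now apply (10). ∎

**Remark 3:** The dependence of the covariance on geometry is exactly what the IPCRLB adds to the EFIM. For $n=2$, the IPCRLB assigns it the value $P_dg^2>0$. Its actual value (18) is negative at all sufficiently high SNRs. For $n=3$, the DOA variance adds $P_dg^2/2$, and the net value is positive.

## IV. Application to receiver placement

In [4], the IPCRLB is minimized to choose the radar geometry. We examine this rule when it selects one of finitely many fixed receiver sites. Its *regret* is the limiting steady-state MMSE at the selected site divided by that at the best site.

**Corollary 1:** Let $n=3$ and $\Xi=qI_2$, under the conditions of Section III-B. Minimizing the limiting steady-state IPCRLB has regret at most

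$$\big(3+\tau/2+\tau^2/8\big)^{3/4}.$$

For every $P_{FA}$, there are two-site instances with regret greater than

$$\big(2/3+\tau^2/12\big)^{3/4}.$$

*Proof:* At each site, Theorem 2 gives $I_{IP}/3<I^*<(1+2\kappa/3)I_{IP}$. The upper bound follows from (10) and (17).

For the example, take $r_T=1$ and two sites with SNRs $\Psi_1>1$ and $\Psi_2=1$. Their receiver ranges are $\vartheta^2/\sqrt{\Psi_i}$. For $0<\epsilon<1$, choose bistatic angles satisfying

$$\beta_2=\pi/2,\qquad P_{d,1}\sin^2(\beta_1/2)=(1+\epsilon)P_{d,2}/2.$$

As $\vartheta\to\infty$, both terms $I_\theta$ vanish and $I_{IP,1}/I_{IP,2}\to1+\epsilon$. The rule therefore selects site 1. However,

$$\frac{I_2^*}{I_1^*}\longrightarrow\frac{\gamma_2^*}{(1+\epsilon)\gamma_1^*}.$$

By (17), $\gamma_2^*>\tau^2/16+1/2$. By (7), $\gamma_1^*\to3/4$ as $\Psi_1\to\infty$. Take $\epsilon$ small, $\Psi_1$ large, and then $\vartheta$ large. ∎

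In this example, the selected site has the higher detection probability and the smaller measurement covariance. Its optimal error is nevertheless more than three times that of the other site when $P_{FA}=10^{-3}$. Maximizing $I^*$ has regret one, and (6) allows $I^*$ to be computed to any prescribed accuracy.

## V. Case studies and discussion

The process noise is isotropic in all three cases. The numbers are evaluations of the formulas above, not simulations.

### A. Case 1: weak and strong maneuvers

For $n=2$, Lemma 1 gives $\Gamma\to(1+\kappa)^{-3/4}$ as $q\to0$, and $\Gamma\to(1/4+\kappa)^{-3/4}$ as $q\to\infty$. These limits hold in every geometry with $g\ne0$. For $P_{FA}=10^{-3}$, the value used in [4], they are:

| $P_d$ | $\kappa$ | $\Gamma$ as $q\to0$ | $\Gamma$ as $q\to\infty$ |
|---|---|---|---|
| $0.032$ ($\Psi=1$) | 3.08 | 0.35 | 0.41 |
| $0.5$ | 0.78 | 0.65 | 0.98 |
| $0.9$ | 0.11 | 0.93 | 2.16 |

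An entry below one means that a tracker beats the nominal-state IPCRLB.

### B. Case 2: high SNR

Fix $q$, take $n=2$, and let $\Psi\to\infty$. Then $\gamma^*\to1/4$ and $\Gamma\to2\sqrt2$. A radar with frozen detection probability and covariance has the same limiting rate, $\alpha^2=g^2/4$. In this limit the usable information comes entirely from the projected maneuvers, and none comes from the geometry dependence of the TMU.

### C. Case 3: accurate DOA

For $n=3$, (3) and (16) give

$$\frac{I^*}{I_\theta}=1+\frac{4\sigma_\theta^2}{\Psi}\tan^2\frac\beta2\Big(\frac{r_R}{r_T}-1\Big)^2\gamma^*,\qquad \kappa+\frac12\le\gamma^*<\kappa+\frac32.$$

The conventional PCRLB has rate $I_\theta$, so this formula limits every possible improvement over it. With a good angle sensor and moderate geometry, the improvement is small. It becomes substantial near forward scatter, or when the target is much closer to the transmitter than to the receiver.

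## VI. Conclusion

For fixed platforms at long range, the information rate (8) bounds every tracker in target-independent clutter and is attained in light clutter. It differs from the IPCRLB rate through the detection count and through the interaction of motion with measurement noise. These differences give the sharp factors of Theorem 2 and can reverse the sign of the range–Doppler gain.

We have not proved attainability at a fixed positive clutter density, and we have not treated maneuvering receivers. The results concern the Gaussian measurement model (1) with known parameters.

## Appendix A
## Derivation of the information rate and proof of Lemma 1

Fix the detection pattern in a segment. Whiten the $\nu_k$ and $w_k$ at $y=0$ into a standard Gaussian vector in $\mathbb R^{4B}$. The derivative of its covariance in direction $e$ is a diagonal matrix $A$. Its entries are $\alpha$ on the motion coordinates and $-g$ on the measurement coordinates. A linear statistic whose row space has orthogonal projector $\Pi$ carries Fisher information $\frac12\|\Pi A\Pi\|_F^2$.

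Consider three nested row spaces:

- the differences in $Y^-$, with projector $\Pi^-$;
- the detected vectors $\tilde z_k-F^{k-a}\zeta_a$, with projector $\Pi^0$;
- those vectors and the end state, with projector $\Pi^+$.

Each enlargement adds at most two dimensions. Thus $E=\Pi^+-\Pi^-$ is a projector of rank at most four, and

$$\|\Pi^+A\Pi^+\|_F^2-\|\Pi^-A\Pi^-\|_F^2=\|EA\Pi^+\|_F^2+\|\Pi^-AE\|_F^2\le8\|A\|^2.$$

Averaging over detection patterns, the three informations satisfy

$$j_B^-\le j_B^0\le j_B^+\le j_B^-+4\max(\alpha^2,g^2).\tag{A-1}$$

Revealing an intermediate state splits a segment into two independent experiments, so $j_B^+$ is subadditive. Dropping the difference that crosses the split shows that $j_B^-$ is superadditive. By Fekete's lemma and (A-1), all three sequences divided by $B$ have a common limit. It lies in $[j_B^-/B,\,j_B^+/B]$ for every $B$.

The middle statistic has covariance $S+\bar R$, with derivative $\alpha S-g\bar R$. Hence

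$$j_B^0=\tfrac12\,\mathrm E\sum_i(\alpha f_i-g(1-f_i))^2.$$

The argument applies to arbitrary real $\alpha,g$, and these squares span the quadratic polynomials. This proves (5) and (6).

By the chain rule for Fisher information, the detected DOAs and the indicators add $B$ times the first two terms of (8). Therefore $I_B^+(0)/B$ and $I_B^-/B$ both tend to $I^*$.

Taking $(\alpha,g)=(0,1)$ gives

$$P_d\langle1-f\rangle\ge P_d\langle(1-f)^2\rangle\ge j_2^-/2>0.$$

For fixed $B$, every $f_i$ tends to zero with $c$. Thus (6) with $(\alpha,g)=(1,0)$ gives $\langle f\rangle^2\le\langle f^2\rangle\to0$.

Finally, $Q^{-1}+F^TQ^{-1}F=\operatorname{diag}(24,8)$, so

$$\sum_k(\zeta_k-F\zeta_{k-1})^TQ^{-1}(\zeta_k-F\zeta_{k-1})\le\sum_k\zeta_k^T\operatorname{diag}(48,16)\,\zeta_k.$$

The covariance of the whole path therefore dominates the block diagonal matrix with blocks $c^2\operatorname{diag}(1/48,1/16)$. Passing to the principal submatrix $S$ gives $\bar R\preceq\chi S$, which is (7). ∎

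## Appendix B
## Derivation of the block model and proof of Lemma 2

Put $W=N^{3/5}$. Let $G_k$ be the event that $|v_i|,|\xi_i|\le W$ for all $i\le k$. Gaussian tail bounds give $\Pr(G_K)\to1$. On $G_k$, we have $|p_k|=O(N^{8/5})$ and $|y_k|=O(N^{-2/5})$. Taylor's theorem then gives

$$\big|[\zeta_k]_1-\nabla D^Tp_k\big|\le C|p_k|^2/\rho=O(N^{6/5}).$$

The difference $s_j-\sqrt q\,N^{-3/2}l^Tp_{k_j}$ is a sum of martingale differences. Its second moment is at most

$$\frac CN\sum_{i\le K}\mathrm E\,|l(y_{i-1})-l(0)|^2,$$

which tends to zero because $l$ is bounded and continuous at $0$. This proves the first two assertions.

For $k_j<k\le k_{j+1}$, the motion within a block satisfies $\mathrm E|p_{k-1}-p_{k_j}|^2\le CN^3/m^2$. Rounding a number $x$ to the grid changes it by at most $(1+x^2)/m$. Combining these estimates with (13) yields

$$\mathrm E\big[\mathbf 1_{G_{k-1}}|\sqrt N\,y_{k-1}-h_j|^2\big]\le C/m^2+o(1),\tag{B-1}$$

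uniformly in $k$.

Condition on the past, on the event $G_{k-1}$. Write $y=y_{k-1}$, $v=v_{k-1}$ and $\Delta=v+\xi_k^p$. Then $\nu_k=\xi_k[\nabla D(y)]+r(\xi_k)$, where

$$r=\begin{bmatrix}\rho\{D(y+\Delta/\rho)-D(y)\}-\nabla D(y)^T\Delta\\[2pt] \{\nabla D(y+\Delta/\rho)-\nabla D(y)\}^T(v+\xi_k^v)\end{bmatrix}.$$

For $|\xi_k|\le2W$, both $r$ and its derivative are $O(W^2/\rho)=O(N^{-4/5})$.

We define a modified sequence $\tilde U$ that agrees with $U$ on $G_K$. On $G_{k-1}$, multiply $r$ by a smooth cutoff in $\xi_k/W$ that equals one for $|\xi_k|\le W$ and zero for $|\xi_k|\ge2W$. If $|\xi_k|>W$, also generate $(b_k,w_k,\hat\theta_k)$ at $y$ instead of $y_k$. Outside $G_{k-1}$, draw $\tilde U_k$ from the block model's transition law.

We compare the conditional law of $\tilde U_k$ on $G_{k-1}$ with $\mu_{\bar y}$, where $\bar y=h_j/\sqrt N$. Whiten its first two components using $\mu_{\bar y}$. They take the form $X+u(X)$, where $X$ is standard Gaussian in $\mathbb R^4$ and

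$$|u(X)|\le C\varepsilon(1+|X|),\qquad \|\nabla u\|\le C\varepsilon,\qquad \varepsilon=|y-\bar y|+N^{-4/5}.$$

Choose the ball in the definition of $\mu_y$ so small that $c$ stays within ten percent of $c(0)$. Then $\|\nabla u\|\le1/2$ for large $N$, so $X\mapsto X+u(X)$ is a diffeomorphism.

By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of $X+u(X)$ from the standard Gaussian is

$$\mathrm E\Big[\tfrac12|u|^2+\operatorname{tr}\nabla u-\ln\det(I_4+\nabla u)\Big]\le C\varepsilon^2.$$

Given $\xi_k$, the remaining components are generated at a point within $O(W/\rho)$ of $y$. Their divergence from the corresponding factors of $\mu_{\bar y}$ is also at most $C\varepsilon^2$.

By convexity, conditioning on the whole past rather than only on earlier $\tilde U_i$ can only increase the expected divergence. The chain rule and (B-1) therefore bound the divergence of $\tilde U$ from the block model by

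$$CK\Big(N^{-8/5}+\frac{m^{-2}+o(1)}N\Big)\le\frac{C'}{m^2}+o(1).$$

Pinsker's inequality and $\Pr(G_K)\to1$ complete the proof. ∎
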